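# An Exact Threshold for the Extragradient Method in Mixed-Norm Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Korpelevich's method, without constraints and with a constant step, for $A=I-T$. Here $T$ is a nonexpansive mapping with a fixed point on $\ell_q(\ell_p)$ or $L_q(L_p)$, and $1<p\le q<\infty$. If $1/p-1/q\ge1/2$, we construct for each step in $(0,1)$ a mapping $T$ with unbounded iterates. If $1/p-1/q<1/2$, we prove weak convergence for all $T$ whenever the step is below a bound depending only on $p$ and $q$.

## 1. Introduction

Let $C$ be a closed convex subset of a smooth Banach space $X$ with duality mapping $J$, and let $A:C\to X$ be accretive. The generalized variational inequality of Aoyama, Iiduka and Takahashi [1] asks for $x^*\in C$ with

$$\langle Ax^*,J(x-x^*)\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

For Lipschitz operators in Hilbert space, the standard way to solve it is the extragradient method of Korpelevich [2]. Written with a sunny nonexpansive retraction $Q_C$, it reads

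$$y_n=Q_C(x_n-\lambda Ax_n),\qquad x_{n+1}=Q_C(x_n-\lambda Ay_n).\tag{1.2}$$

Yao, Liou, Li and Lin [3, Question 2] asked whether extragradient methods extend to Banach spaces. They proved strong convergence of

$$y_n=Q_C(x_n-\lambda_nAx_n),\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nQ_C(y_n-\lambda_nAy_n)\tag{1.3}$$

for suitable parameters when $A$ is strongly accretive and Lipschitz, and $X$ is uniformly convex and 2-uniformly smooth with $J$ weakly sequentially continuous. Their proof rests on the nonexpansiveness of $I-\lambda_nA$. This property applies to both half-steps because the second half-step of (1.3) starts from $y_n$, whereas that of (1.2) starts from $x_n$. Two questions arise.

*Question 1.* Is this change necessary, or does nonexpansiveness of the forward step also make (1.2) converge?

*Question 2.* If the answer depends on the space, where does it change?

We take $C=X$ and $A=I-T$ with $T$ nonexpansive. Up to scaling, these are exactly the operators for which some forward step $I-\lambda A$, $\lambda>0$, is nonexpansive. The solutions of (1.1) are then the fixed points of $T$, and (1.2) becomes

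$$y_n=x_n-\lambda(x_n-Tx_n),\qquad x_{n+1}=x_n-\lambda(y_n-Ty_n).\tag{1.4}$$

If $T$ has a fixed point and $\lambda_n\in(0,1)$, the iterates of (1.3) are bounded in every Banach space. For the forward step alone, the following is classical.

**Theorem 1.1** (Reich [4]). *Let $X$ be uniformly convex with a Fréchet differentiable norm, let $S:X\to X$ be nonexpansive with a fixed point, and let $0<c<1$. Then every orbit of $(1-c)I+cS$ converges weakly to a fixed point of $S$.*

For the extragradient step in an arbitrary norm on $\mathbb R^d$, Bullo et al. [5, Theorem 11] state convergence when $A$ is $\alpha$-strongly accretive and $L$-Lipschitz, with $\lambda L$ of order $\sqrt{\alpha/L}$. This range disappears as $\alpha\to0$. Kraaijevanger's theory [6] shows that (1.4), a Runge–Kutta method with a zero weight, need not be nonexpansive in the maximum norm. That concerns a single step in a nonsmooth space and does not decide convergence.

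In this paper, we answer both questions for $\ell_q(\ell_p)$ and $L_q(L_p)$ with $1<p\le q<\infty$. Theorem 1.1 applies to all these spaces. Nevertheless, (1.4) with small steps converges weakly for every nonexpansive $T$ with a fixed point if and only if

$$\frac1p-\frac1q<\frac12.\tag{1.5}$$

When (1.5) fails, even with equality, the iterates can be unbounded. For example, the method works in $\ell_5(\ell_{3/2})$ and fails in $\ell_6(\ell_{3/2})$.

## 2. Preliminaries

All spaces are real. Throughout, $1<p\le q<\infty$, and $X$ is $\ell_q(\ell_p)$ or $L_q([0,1];L_p[0,1])$. Thus $p$ is the inner exponent. Put

$$p_0=\min\{p,2\},\qquad q_0=\max\{q,2\}.$$

From now on, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $p,q,\lambda$. We write $a\asymp b$ if $cb\le a\le Cb$.

If $T$ is nonexpansive, then $A=I-T$ is 2-Lipschitz and accretive: $f(Ax-Ay)\ge0$ for every norming functional $f$ of $x-y$.

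**Lemma 2.1** (see [7, Theorem 1.f.1] and [8]). *The space $X$ is uniformly convex. For $1<r\le p_0$, its modulus of smoothness satisfies $\rho_X(t)\le C_rt^r$, and*

$$\|x+y\|^r\le\|x\|^r+r\langle y,J_rx\rangle+C_r\|y\|^r,\tag{2.1}$$

*where $J_r$ is the derivative of $\|\cdot\|^r/r$.*

**Lemma 2.2** (see [9]). *A real Lipschitz function on a subset of a pseudometric space extends to the whole space with the same Lipschitz constant.*

**Lemma 2.3** (see [10]). *Start a simple symmetric random walk at $1$ and stop it at $0$. The probability that it survives $N$ steps is at most $C/\sqrt{N+1}$. The expected number of visits to each level $\ell\ge1$ is $2$.*

Let $\Phi(x)=\|x\|^q$ and

$$D_x(u)=\Phi(x+u)-\Phi(x)-\langle u,\Phi'(x)\rangle.$$

The next lemma is a mixed-norm version of familiar scalar estimates for shifted power functions; compare [11].

**Lemma 2.4.** *With constants depending only on $p,q$, the following hold for all $x,y,u,v\in X$:*

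(i) $D_x(\pm u\pm v)\le C(D_x(u)+D_x(v))$;

(ii) $D_y(u)\le C(D_x(u)+D_x(y-x))$;

(iii) $D_x(tu)\ge ct^{p_0}D_x(u)$ *for* $t\ge1$;

(iv) $c(\|x\|+\|u\|)^{q-q_0}\|u\|^{q_0}\le D_x(u)\le C(\|x\|+\|u\|)^q$.

*Proof.* We first work in the inner space $\ell_p$ or $L_p$, and show that

$$D_x(u)\asymp(\|x\|+\|u\|)^{q-p}\,\gamma,\qquad\gamma=\int(|x|+|u|)^{p-2}u^2.\tag{2.2}$$

For $q=p$, this is the integral of the corresponding scalar estimate, which follows from Taylor's formula and homogeneity.

Normalize $\|x\|+\|u\|=1$. Then

$$\|u\|^{q_0}\le\|u\|^{\max\{p,2\}}\le\gamma\le1,\tag{2.3}$$

where the middle inequality is immediate for $p\ge2$ and follows from Hölder's inequality for $p<2$.

Let $q>p$, and put $G=\|\cdot\|^p$ and $h(t)=t^{q/p}$. Denoting the first-order remainders of $G$ and $h$ by $D^G$ and $D^h$, we have

$$D_x(u)=h'(G(x))D^G_x(u)+D^h_{G(x)}\big(G(x+u)-G(x)\big).$$

If $\|x\|\le1/4$, then $\|x+u\|\ge1/2$, so both $D_x(u)$ and $\gamma$ are comparable to $1$. If $\|x\|\ge1/4$, the first term is comparable to $\gamma$. The second is nonnegative and at most $C|G(x+u)-G(x)|^2$, and the Cauchy–Schwarz inequality gives

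$$|G(x+u)-G(x)|\le p\int(|x|+|u|)^{p-1}|u|\le p\sqrt\gamma.$$

This proves (2.2).

In $X$, the quantity $D_x(u)$ is the sum or integral of the inner quantities. The right side of (2.2) is even in $u$ and grows by a bounded factor when $u$ is doubled. Together with the convexity of $D_x$, this gives (i). Replacing $u$ by $tu$ multiplies it by at least $t^{p_0}$, which gives (iii). Part (iv) follows from (2.2) and (2.3), with Hölder's inequality in the outer variable if $q<2$. Finally,

$$D_y(u)+D_y(-u)=D_x(y-x+u)+D_x(y-x-u)-2D_x(y-x),$$

so (i) implies (ii). □

## 3. Main Results

We begin with the counterexample. Until Remark 3.4, assume that $0<\lambda<1$ and $1/p-1/q\ge1/2$. Then $p<2<q$, and

$$\sigma:=1-\frac p2-\frac pq\in\Big[0,\frac12\Big).$$

The first lemma provides a linear system whose iterates at different times stay well separated.

**Lemma 3.1.** *There are a space $Y$ isometric to $\ell_q$, a linear operator $U$ on $Y$, a seminorm $[\,\cdot\,]$, a point $v_0\in Y$ and a constant $c_0>0$ with the following properties. First,*

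$$\|Uv\|^q+2[v]^q\le\|v\|^q,\quad\forall v\in Y.\tag{3.1}$$

*Second, let $v_n,\tilde v_n$ be the sequences $x_n,y_n$ of (1.4) for $T=U$, starting at $v_0$. Put $L_0=\{v_0\}$, $L_n=\{v_n,\tilde v_{n-1}\}$ for $n\ge1$, and*

$$\delta(t)=c_0\,t^{-1/2-1/q}(\log t)^{-1/p}.$$

*Then*

$$[v-v']\ge\delta(n+2)\quad\text{for }v\in L_n,\quad v'\in\{0\}\cup\bigcup_{n'>n}L_{n'}.\tag{3.2}$$

*Proof.* Fix a large $j_0$. For $j\ge j_0$, let $m=2^j$, and let $Y_j$ be the $L_q$ space of $\mathbb Z/m\mathbb Z$ with the uniform probability measure. Let $Y$ be the $\ell_q$-sum of the $Y_j$. On $Y_j$, define $(Uv)(k)=(1-m^{-2})v(k+1)$. Then (3.1) holds with

$$[v]^q=\frac12\sum_j4^{-j}\|v^{(j)}\|^q.$$

Take $v_0^{(j)}(k)=j^{-1/p}\cos(2\pi k/m)$. Since $q>p$, we have $v_0\in Y$.

The Fourier coefficient $\beta_j(v)=m^{-1}\sum_kv^{(j)}(k)e^{-2\pi ik/m}$ satisfies

$$[v]\ge\tfrac12m^{-2/q}|\beta_j(v)|,\qquad\beta_j(v_0)=\tfrac12j^{-1/p}.$$

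The operator $I-U$ multiplies it by $z=1-(1-m^{-2})e^{2\pi i/m}$. One step of (1.4) therefore multiplies it by $\mu=1-\lambda z+\lambda^2z^2$, and

$$\log\mu=\frac{2\pi i\lambda}{m}-\frac{\lambda(1+2\pi^2)+2\pi^2\lambda^2}{m^2}+O(m^{-3}).$$

For large $j_0$, it follows that $|\mu|<1$ and that $|\mu^\ell-1|\ge c/m$ for every integer $\ell\ge1$. Indeed, if $\ell\le m/8$, the argument of $\mu^\ell$ lies in $[\pi\lambda/m,\pi/2]$. If $\ell>m/8$, then $|\mu|^\ell\le e^{-\lambda/(8m)}$.

Since $1-\lambda z=\mu(1+O(m^{-2}))$, each $v\in L_n$ satisfies

$$\beta_j(v)=\beta_j(v_0)\mu^n(1+O(m^{-2})),$$

uniformly in $n$. Hence, for $v,v'$ as in (3.2),

$$|\beta_j(v-v')|\ge c\,j^{-1/p}|\mu|^n/m.$$

Choose the least $j\ge j_0$ with $m^2\ge n+2$. Then $|\mu|^n\ge c$, $m\le C\sqrt{n+2}$ and $j\le C\log(n+2)$. This proves (3.2). □

We now add four scalar coordinates $\zeta,w,\theta,\xi$. The coordinate $\zeta$ lets $T$ distinguish the points $x_n$ from the points $y_n$. At $x_n$, the mapping excites $w$ and, to remain nonexpansive, lowers $\theta$. This loss is discarded, because the second half-step restarts from $x_n$. At $y_n$, the mapping converts $w$ into a gain of order $|w|^p$ in $\theta$. The gains are stored in $\xi$.

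For an integer $M\ge1$, let $Z_M=Y\times\mathbb R^4$, with norm

$$\|(v,\zeta,w,\theta,\xi)\|^q=\|v\|^q+|\zeta|^q+(|w|^p+|\theta|^p)^{q/p}+M|\xi|^q.$$

**Lemma 3.2.** *For every sufficiently large $M$, there is a nonexpansive $T_M:Z_M\to Z_M$ with $T_M0=0$ for which the iterates (1.4) from $x_0=(v_0,0,0,1,0)$ satisfy*

$$\|x_{n_M}\|\ge\tfrac14M^{1/q}$$

*at some index $n_M$. Moreover, $t_M=n_M+M^2$ satisfies $t_M^\sigma/\log t_M\le CM$.*

*Proof.* For $t\ge M^2$, set

$$d(t)=\frac{\lambda\delta(t)}8,\qquad g(t)=\frac12\Big(\frac{\lambda d(t)}4\Big)^p,\qquad\psi(t)=1-\frac{\lambda}{4M}\int_{M^2}^tg.$$

The function $g$ is a constant multiple of $t^{\sigma-1}/\log t$, so $\psi$ decreases to $-\infty$. For large $M$ and all $t\ge M^2$,

$$g(t)\le\lambda d(t),\qquad d(t)\le\tfrac12,\qquad g(2t)\ge\tfrac14g(t),\qquad\psi(t+1)-\psi(2t)\ge3d(t).\tag{3.3}$$

For the last inequality, note that $M\le\sqrt t$ makes its left side at least $c/(\sqrt t\log t)$. Write $d_n=d(n+M^2)$.

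*Step 1: three auxiliary functions.* Put $\zeta_0=0$, $f_0=\delta(2)/2$, and

$$\tilde\zeta_n=(1-\lambda)\zeta_n+\lambda f_n,\qquad\zeta_{n+1}=\zeta_n-\lambda\tilde\zeta_n+\lambda f_{n+1}.$$

Here $f_{n+1}=\pm\delta(n+3)/2$, with the sign chosen so that

$$|\zeta_{n+1}-\tilde\zeta_n|\ge\lambda\delta(n+3)/2.\tag{3.4}$$

By (3.2) and Lemma 2.2, there is $F:Y\to\mathbb R$ such that $F(0)=0$, $F=f_n$ on $L_n$, and $|F(v)-F(v')|\le[v-v']$.

Next put $w_0=0$ and

$$\tilde w_n=(1-\lambda)w_n+\lambda s_n/4,\qquad w_{n+1}=w_n-\lambda\tilde w_n.$$

Here $s_n=\pm d_n$, with the sign chosen so that $|\tilde w_n|\ge\lambda d_n/4$. There is $s:Y\times\mathbb R\to\mathbb R$ with

$$s(v_n,\zeta_n)=s_n,\qquad s(\tilde v_n,\tilde\zeta_n)=0,\qquad s(0,0)=0,$$

and

$$4|s(v,\zeta)-s(v',\zeta')|\le\max\{[v-v'],|\zeta-\zeta'|\}.\tag{3.5}$$

By Lemma 2.2, it suffices to check (3.5) at the prescribed points. We have $d_n\le\lambda\delta(n+2)/8$. Thus (3.4) handles the two points lying over the same $L_n$, and (3.2) handles all other pairs.

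Finally, define $\varphi$ on $[1/4,1]$ by $\varphi(\psi(t))=g(t)$. Extend it continuously so that it is zero on $(-\infty,0]$, linear on $[0,1/4]$ and constant on $[1,\infty)$. Its slope on $[1/4,1]$ is

$$\frac{4M|g'(t)|}{\lambda g(t)}\le\frac{8M}{\lambda t}\le\frac8{\lambda M}.$$

For large $M$, the function $\varphi$ is therefore nonnegative, nondecreasing and $\frac12$-Lipschitz.

*Step 2: the mapping.* For real $\varrho,s$, put

$$H=\min\{\varrho,1-|s|\},\qquad K=\tfrac14\operatorname{sgn}(s)\big(|s|-(1-\varrho)_+\big)_+.$$

Evaluate these functions at $\varrho=(|w|^p+|\theta|^p)^{1/p}$ and $s=s(v,\zeta)$, and define

$$T_M(v,\zeta,w,\theta,\xi)=\Big(Uv,\ F(v),\ K,\ H-\varphi(H-\xi),\ \xi+\frac{\varphi(H-\xi)}M\Big).\tag{3.6}$$

Clearly $T_M0=0$. Let $\Delta$ denote the difference of a quantity at two points. We claim that

$$|\Delta H|+2|\Delta K|\le R:=\max\{|\Delta\varrho|,4|\Delta s|\}.\tag{3.7}$$

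On the convex region $\varrho\le1-|s|$, we have $H=\varrho$ and $K=0$. On the region $\varrho\ge1-|s|$, we have $H=1-|s|$, so

$$|\Delta H|+2|\Delta K|\le|\Delta s|+\tfrac12(|\Delta s|+|\Delta\varrho|)\le R.$$

Splitting a segment in the $(\varrho,s)$-plane at the common boundary proves (3.7).

Write $\Delta\varphi(H-\xi)=a(\Delta H-\Delta\xi)$ with $0\le a\le1/2$. The $(w,\theta)$-component of $\Delta T_M$ is

$$(1-a)\Big(\frac{\Delta K}{1-a},\Delta H\Big)+a(0,\Delta\xi).$$

By (3.7), its $\ell_p$ norm is at most $(1-a)R+a|\Delta\xi|$. The $\xi$-component has modulus at most $(a/M)R+(1-a/M)|\Delta\xi|$. By convexity, these components together contribute at most $R^q+M|\Delta\xi|^q$ to $\|\Delta T_M\|^q$. Using (3.5), we obtain

$$\|\Delta T_M\|^q\le\|U\Delta v\|^q+2[\Delta v]^q+|\Delta\zeta|^q+|\Delta\varrho|^q+M|\Delta\xi|^q.$$

By (3.1) and $|\Delta\varrho|\le\|(\Delta w,\Delta\theta)\|_p$, the mapping $T_M$ is nonexpansive.

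*Step 3: the orbit.* Let $n_M$ be the first $n\ge0$ with $\psi(2(n+M^2))<1/4$. We show by induction that, for $n\le n_M$,

$$x_n=(v_n,\zeta_n,w_n,\theta_n,\xi_n),\qquad\theta_n\ge1,\qquad1-\xi_n\le\psi(n+M^2).\tag{3.8}$$

This holds for $n=0$. Assume it for some $n<n_M$, and put $t=n+M^2$.

At $x_n$ we have $\varrho\ge1$, so $H=1-d_n$ and $K=s_n/4$. The corresponding value $\varphi_x$ of $\varphi(H-\xi)$ lies in $[0,g(t)]$ by (3.8). Hence $y_n=(\tilde v_n,\tilde\zeta_n,\tilde w_n,\tilde\theta,\tilde\xi)$, where

$$\tilde\theta=(1-\lambda)\theta_n+\lambda(1-d_n-\varphi_x)\ge1-2d_n\ge0,\qquad\xi_n\le\tilde\xi\le\xi_n+d_n.$$

At $y_n$ we have $s=0$. Thus $K=0$, and $H$ equals $H_y=\min\{\tilde\varrho,1\}$, where $\tilde\varrho=\|(\tilde w_n,\tilde\theta)\|_p$. Consequently,

$$1-\xi_n-3d_n\le H_y-\tilde\xi\le1-\xi_n,\tag{3.9}$$

and $\varphi_y=\varphi(H_y-\tilde\xi)$ also lies in $[0,g(t)]$. The first three coordinates of $x_{n+1}$ are as required, and

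$$\theta_{n+1}=\theta_n+\lambda(H_y-\tilde\theta-\varphi_y),\qquad\xi_{n+1}=\xi_n+\lambda\varphi_y/M.$$

If $\tilde\varrho\le1$, then

$$H_y-\tilde\theta\ge\frac{\tilde\varrho^p-\tilde\theta^p}{p}=\frac{|\tilde w_n|^p}{p}\ge g(t),$$

so $\theta_{n+1}\ge\theta_n$. If $\tilde\varrho>1$, then (3.3) gives

$$\theta_{n+1}-1=(1-\lambda+\lambda^2)(\theta_n-1)+\lambda(\lambda d_n+\lambda\varphi_x-\varphi_y)\ge0.$$

It remains to estimate $\xi_{n+1}$. If $1-\xi_n\le\psi(t+1)$, we are done, since $\xi_{n+1}\ge\xi_n$. Otherwise, (3.9) and (3.3) give $H_y-\tilde\xi\ge\psi(2t)\ge1/4$. Then $\varphi_y\ge g(2t)\ge g(t)/4$, and

$$\xi_{n+1}-\xi_n\ge\frac{\lambda g(t)}{4M}\ge\psi(t)-\psi(t+1).$$

This proves (3.8).

*Step 4: the final value.* Put $G(t)=\int_{M^2}^tg$. Since $g$ decreases and $2\sigma<1$, for large $M$ we have

$$G(2t)\le M^2g(M^2)+2G(t)\le M+2G(t).$$

In particular, $n_M\ge1$. By the choice of $n_M$,

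$$G(2t_M-2)\le3M/\lambda<G(2t_M).$$

The right inequality gives $G(t_M)\ge M/\lambda$, so $\xi_{n_M}\ge1-\psi(t_M)\ge1/4$. The left inequality gives $(t_M-2)g(2t_M)\le3M/\lambda$, which is the asserted bound on $t_M$. □

**Theorem 3.3.** *Let $1/p-1/q\ge1/2$ and $0<\lambda<1$. There are a nonexpansive $T:X\to X$ with $T0=0$ and a point $x_0\in X$ such that the iterates (1.4) are unbounded. If $1/p-1/q>1/2$, they satisfy*

$$\limsup_{n\to\infty}\frac{\|x_n\|}{n^\eta}=\infty\quad\text{for every }\eta<\frac pq\Big(\frac1p-\frac1q-\frac12\Big).$$

*Proof.* Let $Z$ be the $\ell_q$-sum of the spaces $Z_{M_i}$, where $M_i=2^i$ and $i\ge i_0$, with $i_0$ large. On the $i$th summand, use the mapping $x\mapsto i^{-1}T_{M_i}(ix)$ and the initial point $i^{-1}(v_0,0,0,1,0)$. This defines a nonexpansive mapping on $Z$ fixing $0$, and an initial point in $Z$.

The iteration acts separately on the summands, so

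$$\|x_{n_{M_i}}\|\ge\frac{M_i^{1/q}}{4i}\longrightarrow\infty.$$

In particular, $n_{M_i}\to\infty$. If $0<\sigma'<\sigma$, Lemma 3.2 gives $n_{M_i}=O(M_i^{1/\sigma'})$. This yields the growth assertion for every $\eta<\sigma/q$.

The space $Z$ is isometric to a coordinate subspace of $\ell_q(\ell_p)$. In turn, $\ell_q(\ell_p)$ is isometric to the range of a conditional expectation on $L_q(L_p)$, taken with respect to a countable product partition. Thus $Z$ is isometric to the range of a norm-one projection on $X$. Composing the mapping with this projection gives $T$. □

*Remark 3.4.* For every $p\in(1,2)$, the hypothesis holds when $q\ge2p/(2-p)$. Thus moduli of convexity and smoothness of power type do not ensure convergence of (1.2), however close to $2$ the smoothness exponent $p<2$ may be.

We turn to the converse. Let $T:X\to X$ be nonexpansive, and put

$$a_n=Ax_n,\qquad b_n=Ay_n,\qquad\varepsilon_n=\|x_{n+1}-y_n\|=\lambda\|a_n-b_n\|.$$

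The next lemma does not need (1.5).

**Lemma 3.5.** *There is $\lambda_0=\lambda_0(p,q)\in(0,1/8]$ with the following property. If $0<\lambda\le\lambda_0$, there is a nonincreasing sequence $(\tau_n)_{n\ge2}$ such that*

$$\tau_n\asymp\|a_n\|\asymp\|x_{n+1}-x_n\|,\qquad\sum_{n\ge k}\varepsilon_n^{q_0}\le C\tau_k^{q_0}\quad(k\ge2).\tag{3.10}$$

*Proof.* In this proof, constants do not depend on $\lambda\le1/8$. We have

$$\|a_n-b_n\|\le2\lambda\|a_n\|,\qquad\|a_{n+1}-b_n\|\le2\lambda\|a_n-b_n\|.$$

Thus $\|a_n\|\asymp\|b_n\|\asymp\|a_{n+1}\|$. We may assume that these norms are nonzero.

Consider the four pairs $(z,z')$ with $z\in\{x_n,y_{n-1}\}$ and $z'\in\{x_{n+1},y_n\}$. Summing over these pairs, define

$$E_n=\sum D_{b_n}(Az-Az'),\qquad\text{and put}\qquad S_n=\Phi(a_n)+\Phi(b_{n-1}).$$

By Lemma 2.4(i), the value of $D_{b_n}$ at the difference of any two of $a_n,b_{n-1},a_{n+1},b_n$ is at most $CE_n$.

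Let $n\ge2$ and $e=a_{n-1}-b_{n-1}$. Since $D_{b_{n-1}}(e)\le E_{n-1}$, parts (i) and (ii) give

$$D_{b_n}(e)\le C\big(E_{n-1}+D_{b_{n-1}}(b_n-b_{n-1})\big)\le C(E_{n-1}+E_n).$$

For each pair, $v=(z-z')/\lambda$ is one of $a_n$, $b_n$, $a_n-e$, $b_n-e$. Applying (i) and (ii) again, we obtain

$$D_v(Az'-v)+D_v(b_n-v)\le C(E_{n-1}+E_n).\tag{3.11}$$

Put $h=Az-Az'$. Nonexpansiveness of $T$ means that $\Phi(v-h/\lambda)\le\Phi(v)$, or equivalently

$$\langle h,\Phi'(v)\rangle\ge\lambda D_v(-h/\lambda).$$

It follows that

$$
\begin{aligned}
\Phi(Az)-\Phi(Az')&=\langle h,\Phi'(v)\rangle+D_v(Az-v)-D_v(Az'-v)\\
&\ge\lambda D_v(-h/\lambda)-D_v(Az'-v).
\end{aligned}\tag{3.12}
$$

Parts (i)–(iii) also give

$$\lambda^{-p_0}D_{b_n}(h)\le CD_{b_n}(-h/\lambda)\le C\big(D_v(-h/\lambda)+D_v(b_n-v)\big).$$

Insert this and (3.11) into (3.12), and sum over the four pairs. For some $C_1=C_1(p,q)$,

$$S_n-S_{n+1}\ge C_1^{-1}\lambda^{1-p_0}E_n-C_1(E_{n-1}+E_n).$$

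Choose $\lambda_0$ so that $C_1^{-1}\lambda_0^{1-p_0}\ge2C_1+1$. Then $V_n=S_n+C_1E_{n-1}$ satisfies $V_n-V_{n+1}\ge E_n$.

Set $\tau_n=V_n^{1/q}$. By (iv), $\tau_n\asymp\|a_n\|$ and

$$\varepsilon_n^{q_0}\le C\tau_n^{q_0-q}E_n\le C\tau_k^{q_0-q}(V_n-V_{n+1}),\quad n\ge k.$$

Summing over $n\ge k$ and using $\|x_{n+1}-x_n\|=\lambda\|b_n\|$ proves (3.10). □

Now assume (1.5). Since $p\le q$, it implies $1/p_0-1/q_0<1/2$. We can therefore fix $r\in(1,p_0)$, depending only on $p,q$, such that

$$\kappa:=\frac1r-\frac1{q_0}\in\Big(0,\frac12\Big).$$

For $\lambda\le\lambda_0$, Hölder's inequality and (3.10) give

$$\sum_{n=k}^{k+2N-1}\varepsilon_n^r\le C\tau_k^rN^{r\kappa},\quad k\ge2,\ N\ge1.\tag{3.13}$$

Let $P=(I+\lambda A)^{-1}$. This mapping is nonexpansive, is defined on all of $X$, and has the same fixed points as $T$.

The proof of the second estimate below uses the two-index method of Crandall and Liggett [12] and Kobayashi [13]. Its use of a random walk to bound the residual follows an idea of Cominetti, Soto and Vaisman [14].

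**Lemma 3.6.** *Assume (1.5) and $0<\lambda\le\lambda_0$. If $z_{n+1}=Pz_n$, then*

$$\|x_{n+1}-z_{n+1}\|^r\le\|x_n-z_n\|^r+C\varepsilon_n^r.\tag{3.14}$$

*If $Tz=z$, then for all $k\ge2$ and $N\ge1$,*

$$\tau_{k+2N}\le C_2\big(\|x_k-z\|N^{-1/2}+\tau_kN^{\kappa-1/2}\big),\tag{3.15}$$

*where $C_2=C_2(p,q,\lambda)$.*

*Proof.* Put $u=y_n-z_{n+1}$. Accretivity gives

$$\langle x_{n+1}-z_{n+1},J_ru\rangle\le\langle x_n-z_n,J_ru\rangle.$$

By (2.1),

$$\|x_{n+1}-z_{n+1}\|^r\le\|u\|^r+r\langle x_n-z_n-u,J_ru\rangle+C\varepsilon_n^r.$$

Convexity of $\|\cdot\|^r$ now gives (3.14).

For (3.15), we may assume $\tau_k>0$. Write $d_{ij}=\|x_i-x_j\|$. For $j>i\ge1$, let $f$ be a norming functional of $u=y_{i-1}-y_{j-1}$, or any functional of norm one if $u=0$. Accretivity gives $f(x_i-x_j)\le f(x_{i-1}-x_{j-1})$, and hence

$$2f(x_i-x_j)\le d_{i-1,j}+d_{i,j-1}.$$

Moreover, $x_i-x_j=u+h$ with $\|h\|\le\varepsilon_{i-1}+\varepsilon_{j-1}$. If $d_{ij}>0$, then

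$$d_{ij}-f(x_i-x_j)\le C\|h\|^rd_{ij}^{1-r}.$$

Indeed, when $\|h\|\ge d_{ij}/2$, the left side is at most $2\|h\|$. Otherwise, $\|u\|\ge d_{ij}/2$ and the left side is at most $2\|u\|\rho_X(\|h\|/\|u\|)$.

Set $\eta=\tau_kN^{\kappa-1/2}$ and $\hat d_{ij}=(d_{ij}-\eta(j-i))_+$. Then $\hat d_{ii}=0$, and for $j>i$,

$$\hat d_{ij}\le\frac{\hat d_{i-1,j}+\hat d_{i,j-1}}2+C\,\frac{\varepsilon_{i-1}^r+\varepsilon_{j-1}^r}{(\eta(j-i))^{r-1}}.\tag{3.16}$$

This is trivial if $\hat d_{ij}=0$. In the other case, it follows from the preceding estimates and $d_{ij}\ge\eta(j-i)$.

Start at $(i,j)=(n,n+1)$, where $k+N\le n<k+2N$. At each step, decrease $i$ or $j$ by one with equal probability. Stop after $N$ steps or when $i=j$. All indices remain in $[k,k+2N]$, and the gap $\ell=j-i$ is a simple symmetric random walk.

By Lemma 2.3, the expected number of steps is at most $C\sqrt N$. Separating the levels $\ell\le\sqrt N$ from the others, we see that the expected sum of $\ell^{1-r}$ along the walk is at most $CN^{1-r/2}$.

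Iterate (3.16) along the walk and average over the $N$ starting values $n$, using the same increments for every $n$. For fixed increments and a fixed step, the indices $i-1$ are then distinct, as are the indices $j-1$. With $R=\operatorname{diam}\{x_k,\dots,x_{k+2N}\}$, inequality (3.13) gives

$$\frac1N\sum_{n=k+N}^{k+2N-1}\hat d_{n,n+1}\le\frac{CR}{\sqrt N}+C\eta^{1-r}\tau_k^rN^{r\kappa-1}N^{1-r/2}=\frac{CR}{\sqrt N}+C\eta.$$

The left side is at least $c\tau_{k+2N}-\eta$. Finally, (3.13) and (3.14) with $z_n\equiv z$ give $R\le C(\|x_k-z\|+\tau_kN^\kappa)$. This proves (3.15). □

**Theorem 3.7.** *Let $1/p-1/q<1/2$ and $0<\lambda\le\lambda_0(p,q)$. If $T:X\to X$ is nonexpansive and has a fixed point $z$, then the iterates (1.4) converge weakly to a fixed point of $T$. Moreover,*

$$\|x_n-z\|\le C\|x_0-z\|,\qquad\|x_n-Tx_n\|\le\frac{C\|x_0-z\|}{\sqrt{n+1}},\tag{3.17}$$

*where $C$ depends only on $p,q,\lambda$.*

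*Proof.* We may assume $Tx_0\ne x_0$, so that $\tau_2>0$. Choose $N_0$ with $C_2N_0^{\kappa-1/2}\le1/4$. Put $k_0=2$ and $t_i=2^{-i}\tau_2$, and define

$$B_i=\max\Big\{\tau_2,\max_{n\le k_i}\|x_n-z\|\Big\},\qquad N_i=\big\lceil\max\{N_0,(4C_2B_i/t_i)^2\}\big\rceil,\qquad k_{i+1}=k_i+2N_i.$$

By (3.15) and induction, $\tau_{k_i}\le t_i$. Since $B_i\ge t_i$, we also have $N_i\le C(B_i/t_i)^2$. Thus (3.13) gives

$$\sum_{k_i\le n<k_{i+1}}\varepsilon_n^r\le CB_i^r(t_i/B_i)^{r(1-2\kappa)}\le CB_i^r\,2^{-ir(1-2\kappa)}.\tag{3.18}$$

By (3.14) with $z_n\equiv z$,

$$B_{i+1}^r\le B_i^r\big(1+C2^{-ir(1-2\kappa)}\big).$$

As $\kappa<1/2$, it follows that $\sup_iB_i\le CB_0\le C\|x_0-z\|$. Summing the bounds on $N_i$ gives $k_{i+1}\le C(B_0/t_i)^2$. Hence $\tau_n\le t_i\le CB_0/\sqrt n$ for $k_i\le n<k_{i+1}$. This proves (3.17), the cases $n=0,1$ being immediate.

For weak convergence we use the standard almost-orbit argument; compare [15]. By (3.18), $\sum_n\varepsilon_n^r<\infty$. Therefore (3.14) gives

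$$\eta_k:=\sup_{n\ge k}\|x_n-P^{n-k}x_k\|\longrightarrow0.$$

Since $P=(I+\lambda TP)/(1+\lambda)$, Theorem 1.1 shows that $P^nx_k$ converges weakly to a fixed point $z^{(k)}$ of $T$. Every weak cluster point of $(x_n)$ lies within $\eta_k$ of $z^{(k)}$, for every $k$. Thus the bounded sequence $(x_n)$ has exactly one weak cluster point. It is the norm limit of $(z^{(k)})$ and so is a fixed point of $T$. □

*Remark 3.8.* Theorem 3.3 is also a counterexample for the larger class of Lipschitz accretive operators. Theorem 3.7 is proved only for $A=I-T$ with $T$ nonexpansive on the whole space. Neither theorem addresses $p>q$, and we have not determined the best $\lambda_0$.

## 4. Application

The fixed point application in [3] concerns Lipschitz mappings $T$ for which $I-T$ is strongly accretive. Every strict contraction is such a mapping. The same threshold governs the stability of (1.4) on strict contractions. Define

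$$\Gamma(\lambda)=\sup\frac{\|x_n-z\|}{\|x_0-z\|},$$

where the supremum is over all strict contractions $T:X\to X$, with fixed point $z$, all $x_0\ne z$, and all iterates $x_n$ of (1.4).

**Theorem 4.1.** *If $1/p-1/q<1/2$, then $\Gamma(\lambda)<\infty$ for $0<\lambda\le\lambda_0(p,q)$. If $1/p-1/q\ge1/2$, then $\Gamma(\lambda)=\infty$ for every $\lambda\in(0,1)$.*

*Proof.* The first assertion follows from (3.17). For the second, take $T$ and $x_0$ from Theorem 3.3. For $0<a<1$, the mapping $aT$ is a strict contraction with fixed point $0$. For each fixed $n$, its $n$th iterate under (1.4) tends to $x_n$ as $a\to1$. Hence $\Gamma(\lambda)\ge\sup_n\|x_n\|/\|x_0\|=\infty$. □

By contrast, take (1.3) without constraints, with $A=I-T$, $u=x_0$ and $\lambda_n\in(0,1)$. Convexity gives $\|x_n-z\|\le\|x_0-z\|$ for all these contractions. Thus, when $1/p-1/q\ge1/2$, the scheme of [3] has a stability bound independent of the strong accretivity constant, while Korpelevich's method has none for any fixed step in $(0,1)$.
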